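\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\eqdef}{\stackrel{\scriptscriptstyle\rm def}{=}}

\newtheorem{mtheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random paracontractions via a zero--one law]{Convergence of random iterations of paracontractions via a zero--one law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matias and Machado proved that paracontractions applied in an ergodic stationary order converge, with probability one, to an almost surely common fixed point whenever there is one. We give a short proof of their theorem that uses nothing from ergodic theory beyond the definition of ergodicity. It rests on one observation about random continuous maps: almost surely, the limit set of every bounded orbit contains a whole orbit. The argument also gives a single exceptional null set for all initial points.
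\end{abstract}

\maketitle

\section{Introduction}

The \emph{convex feasibility} problem asks for a point common to given closed convex sets $C_i\subset\R^k$, $i\in I$. A standard way to find one is to project onto the sets one after another, see \cite{BB}. When $I$ is large or infinite, it is natural to draw the indices at random, and to ask only for a point lying in almost every $C_i$, as in \cite{BF}.

Projections are examples of \emph{paracontractions}, and $C_i$ is the fixed point set of its projection. This leads to the \emph{stochastic feasibility} problem: given paracontractions $f_i\colon M\to M$ indexed by a probability space, find a point fixed by almost all of them. The corresponding algorithm is
\begin{equation}\label{eq:alg}
X_{n+1}=f_{\xi_n}(X_n),
\end{equation}
where $(\xi_n)$ is a sequence of random indices.

For finitely many paracontractions of $\R^k$ with a common fixed point, Elsner, Koltracht and Neumann \cite{EKN} showed that \eqref{eq:alg} converges for every sequence of indices. For arbitrary families, Hermer, Luke and Sturm \cite{HLS} proved almost sure convergence to a solution when $(\xi_n)$ is i.i.d.\ and $M$ is compact or Euclidean, by studying the stationary measures of the Markov chain $(X_n)$. Matias and Machado \cite{MM} extended this to all ergodic stationary sequences, on any metric space whose closed bounded sets are compact. Our purpose is to give a simpler proof of their result, Theorem \ref{th:one} below.

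The proof in \cite{MM}, which is the only earlier one we know in this generality, starts with compact $M$. It constructs an invariant measure for a skew product, using the compactness of the space of random measures in the narrow topology and a Krylov--Bogoliubov theorem for that space. It then locates the support of this measure with the theorems of Birkhoff and Poincar\'e, passes from averaged to almost sure convergence, and reduces the general case to the compact one.

We need none of these steps. The event that a given open set contains arbitrarily long initial pieces of orbits is preserved by the time shift, so it has probability $0$ or $1$. Applying this to countably many open sets shows that the limit set of a bounded orbit contains a whole orbit (Lemma \ref{lm:limit}). For paracontractions, the limit set lies on a sphere centered at a solution. An orbit that stays on such a sphere cannot move, and so it is itself a solution.

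This outline is that of LaSalle's invariance principle \cite{LaSalle}, and Lemma \ref{lm:limit} is a random counterpart of the invariance of limit sets. Related invariance properties were studied by Artstein \cite{Artstein} for time-dependent difference equations, through limiting equations, and by Le\'sniak \cite{Lesniak} for finitely many nonexpansive maps driven by a disjunctive sequence. Our last step, from one accumulation point to convergence, is the classical Fej\'er monotonicity argument, also used in \cite{HLS,MM}. The formulation in Section \ref{sc:main} follows \cite{MM}.

\subsection*{Organization of the paper}
Section \ref{sc:main} states the theorem in its two forms, and Section \ref{sc:app} recalls its consequences for projection and proximal algorithms. The proofs are in Section \ref{sc:proofs}. That of the main theorem occupies Sections \ref{ss:limit} and \ref{ss:main}.

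\section{Main results}\label{sc:main}

Throughout, $\N=\{0,1,\dots\}$ and $(M,d)$ is a separable metric space whose closed bounded subsets are compact, equipped with its Borel $\sigma$-algebra.

\subsection{Stochastic feasibility problem}
A \emph{paracontraction} is a continuous map $f\colon M\to M$ such that\footnote{This is the standard definition, as in \cite{HLS}, and the one used in the proofs of \cite{MM}. In the definition displayed in \cite{MM} the two points are interchanged.}
\begin{equation}\label{eq:para}
d(f(x),c)<d(x,c)\qquad\text{whenever } f(c)=c \text{ and } f(x)\neq x.
\end{equation}
Let $(I,\mathscr I,\nu)$ be a probability space and let $f_i$, $i\in I$, be paracontractions of $M$, with $(i,x)\mapsto f_i(x)$ measurable. The set of solutions is
\[
C\eqdef\{x\in M\colon f_i(x)=x\text{ for $\nu$-almost every } i\}.
\]
Let $(\xi_n)_{n\in\N}$ be an ergodic stationary sequence in $I$ whose terms have law $\nu$.

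\begin{mtheorem}\label{th:one}
Suppose that $C\neq\emptyset$. With probability one, the sequence \eqref{eq:alg} converges to a point of $C$ for all initial points $X_0=x_0\in M$. In particular, for each $x_0$ there is a $C$-valued random variable $X$ such that $X_n\to X$ almost surely.
\end{mtheorem}

The second assertion is \cite[Theorem 1]{MM}.

\subsection{Random iterations of paracontractions}\label{ss:rds}
Let $(\Omega,\mathscr F,\PP)$ be a probability space and let $\theta\colon\Omega\to\Omega$ be a measure-preserving map, not necessarily invertible. We assume that $\theta$ is \emph{ergodic}: each $A\in\mathscr F$ with $\theta^{-1}(A)\subset A$ has probability $0$ or $1$. Taking complements, this says that
\begin{equation}\label{eq:erg}
E\in\mathscr F,\quad \theta(E)\subset E\qquad\Longrightarrow\qquad \PP(E)\in\{0,1\}.
\end{equation}
Let $f_\omega\colon M\to M$, $\omega\in\Omega$, be continuous maps, with $(\omega,x)\mapsto f_\omega(x)$ measurable. They generate the \emph{random iteration}
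\[
\varphi(n,\omega,x)=f^n_\omega(x)\eqdef f_{\theta^{n-1}(\omega)}\circ\dots\circ f_\omega(x),\qquad f^0_\omega(x)\eqdef x,
\]
which is continuous in $x$ and measurable in $\omega$. Put
\[
C_\varphi\eqdef\{x\in M\colon f_\omega(x)=x\text{ for $\PP$-almost every }\omega\}.
\]

\begin{mtheorem}\label{th:two}
Suppose that the maps $f_\omega$ are paracontractions and that $C_\varphi\neq\emptyset$. There is a set $\Omega_0\in\mathscr F$ of probability one such that $(f^n_\omega(x))_{n\in\N}$ converges to a point of $C_\varphi$ for all $\omega\in\Omega_0$ and all $x\in M$.
\end{mtheorem}

This contains \cite[Theorem 2]{MM}, where $\Omega_0$ is allowed to depend on $x$.

To deduce Theorem \ref{th:one}, take $\Omega=I^\N$, let $\PP$ be the law of $\xi=(\xi_n)$, let $\theta$ be the shift, and set $f_\omega=f_{\omega_0}$. That $\xi$ is stationary and ergodic means that $\theta$ is measure-preserving and ergodic. Moreover, $C_\varphi=C$ and $X_n=f^n_\xi(x_0)$. So $(X_n)$ converges to a point of $C$ on the event $\{\xi\in\Omega_0\}$, and a pointwise limit of measurable maps is measurable.

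\section{Applications}\label{sc:app}

We recall the two applications given in \cite[Theorems 3 and 4]{MM}. Let $T_i$, $i\in I$, be maximal monotone operators on $\R^k$, and fix $\lambda>0$ and $\alpha\in(0,2)$. By Minty's theorem \cite{Minty}, the resolvent $J_i\eqdef(\mathrm{Id}+\lambda T_i)^{-1}$ is a nonexpansive map defined on all of $\R^k$. Its fixed points are the zeros of $T_i$. Assume that $(i,x)\mapsto J_i(x)$ is measurable. With $(\xi_n)$ as in Theorem \ref{th:one}, the \emph{randomized proximal point algorithm} is
\begin{equation}\label{eq:prox}
X_{n+1}=X_n+\alpha\,(J_{\xi_n}(X_n)-X_n).
\end{equation}

\begin{mtheorem}\label{th:three}
If the set $Z\eqdef\{x\colon 0\in T_i(x)\text{ for $\nu$-almost every }i\}$ is non-empty, then, with probability one, \eqref{eq:prox} converges to a point of $Z$ for all initial points.
\end{mtheorem}

When $T_i$ is the normal cone operator of a non-empty closed convex set $C_i$, the map $J_i$ is the projection onto $C_i$. Then \eqref{eq:prox} is the \emph{randomized projection algorithm}, and its limit lies in $\nu$-almost every $C_i$.

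\section{Proofs}\label{sc:proofs}

\subsection{Limit sets of random iterations}\label{ss:limit}
We work in the setting of Section \ref{ss:rds}; for now the maps $f_\omega$ need only be continuous. An \emph{$\omega$-orbit} is a sequence $(f^n_\omega(x))_{n\in\N}$ with $x\in M$. The \emph{limit set} of a sequence is the set of limits of its convergent subsequences. For a bounded sequence it is non-empty and compact.

\begin{lemma}\label{lm:limit}
There is a set $\Omega_0\in\mathscr F$ of probability one such that, for all $\omega,\omega'\in\Omega_0$, the limit set of every bounded $\omega$-orbit contains an $\omega'$-orbit.
\end{lemma}

\begin{proof}
Fix a countable dense set $D\subset M$. Let $\mathcal U$ be the countable family of finite unions of open balls with centers in $D$ and rational radii. For $U\in\mathcal U$, put
\[
E_U\eqdef\bigcap_{N\in\N}\ \bigcup_{y\in M}\ \{\omega\colon f^n_\omega(y)\in U\text{ for }0\le n\le N\}.
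\]
Since $U$ is open and the maps are continuous, the union may be taken over $y\in D$, so $E_U$ is measurable. Deleting the first term of an $\omega$-orbit leaves a $\theta(\omega)$-orbit, so $\theta(E_U)\subset E_U$. By \eqref{eq:erg}, $\PP(E_U)\in\{0,1\}$.

For each $U\in\mathcal U$, remove from $\Omega$ the sets $\theta^{-m}(E_U)$, $m\in\N$, if $\PP(E_U)=0$, and the complement of $E_U$ if $\PP(E_U)=1$. What remains is a set $\Omega_0$ of probability one such that, for all $\omega,\omega'\in\Omega_0$, $U\in\mathcal U$ and $m\in\N$,
\begin{equation}\label{eq:transfer}
\theta^m(\omega)\in E_U\quad\Longrightarrow\quad\PP(E_U)=1\quad\Longrightarrow\quad\omega'\in E_U.
\end{equation}

Now let $\omega,\omega'\in\Omega_0$ and let $L$ be the limit set of a bounded $\omega$-orbit. Given an integer $j\ge1$, cover $L$ by finitely many open balls of radius $1/j$, centered in $D$ and meeting $L$, and let $U$ be their union. The orbit is bounded and has no accumulation point in the closed set $M\setminus U$, so it stays in $U$ from some time $m$ on. Hence $\theta^m(\omega)\in E_U$, and \eqref{eq:transfer} gives $\omega'\in E_U$. Thus there is $y_j\in M$ with
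\[
d(f^n_{\omega'}(y_j),L)<2/j\qquad\text{for }0\le n\le j.
\]
The case $n=0$ shows that $(y_j)$ is bounded, so it has an accumulation point $y$. By continuity, $f^n_{\omega'}(y)\in L$ for every $n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}\label{ss:main}
Take $\Omega_0$ from Lemma \ref{lm:limit}. A constant sequence $(y,y,\dots)$ has limit set $\{y\}$. So, by the lemma, it is an $\omega$-orbit either for all $\omega\in\Omega_0$ or for none. Since $\theta$ preserves $\PP$, it is an $\omega$-orbit for almost every $\omega$ exactly when $y\in C_\varphi$. Therefore, for each $\omega\in\Omega_0$ and $y\in M$,
\begin{equation}\label{eq:const}
y\in C_\varphi\quad\Longleftrightarrow\quad (y,y,\dots)\text{ is an $\omega$-orbit}.
\end{equation}
Fix $\omega\in\Omega_0$. By \eqref{eq:const}, all the maps $f_{\theta^n(\omega)}$ fix every $c\in C_\varphi$. So \eqref{eq:para} gives, for every such $c$ and every $\omega$-orbit $(x_n)$,
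\begin{equation}\label{eq:fejer}
d(x_{n+1},c)\le d(x_n,c),\qquad\text{with equality only if }x_{n+1}=x_n.
\end{equation}

Let $(x_n)$ be an $\omega$-orbit and pick $c\in C_\varphi$. By \eqref{eq:fejer}, $d(x_n,c)$ tends to some $r\ge0$. Hence the orbit is bounded, and every point of its limit set $L$ is at distance $r$ from $c$. By Lemma \ref{lm:limit} with $\omega'=\omega$, the set $L$ contains an $\omega$-orbit. Along that orbit equality always holds in \eqref{eq:fejer}, so it is a constant sequence $(y,y,\dots)$, and $y\in C_\varphi$ by \eqref{eq:const}. Finally, $d(x_n,y)$ is non-increasing by \eqref{eq:fejer}, and it has a subsequence tending to $0$ because $y\in L$. Thus $x_n\to y$. \qed

\begin{remark}
For $\omega\in\Omega_0$, the convergence is uniform on bounded sets. Indeed, let $\pi_\omega(x)\eqdef\lim_n f^n_\omega(x)$. By \eqref{eq:fejer}, $d(\pi_\omega(x),c)\le d(f^n_\omega(x),c)$ for every $c\in C_\varphi$, whence
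\[
d(f^n_\omega(x),\pi_\omega(x))\le 2\,d(f^n_\omega(x),C_\varphi).
\]
The right-hand side is continuous in $x$ and decreases to $0$ for every $x$, so Dini's theorem applies on each closed ball. In particular, $\pi_\omega$ is a continuous retraction of $M$ onto $C_\varphi$.
\end{remark}

\subsection{Proof of Theorem \ref{th:three}}
The map $Q_i\eqdef\mathrm{Id}+\alpha(J_i-\mathrm{Id})$ is continuous, and its fixed points are the zeros of $T_i$. We repeat the classical check that it is a paracontraction. Let $z$ be a zero of $T_i$. Since $x-J_i(x)\in\lambda T_i(J_i(x))$, monotonicity gives $\langle x-J_i(x),J_i(x)-z\rangle\ge0$, that is, $\langle x-J_i(x),x-z\rangle\ge\norm{x-J_i(x)}^2$. Expanding the square, we get
\[
\norm{Q_i(x)-z}^2\le\norm{x-z}^2-\alpha(2-\alpha)\norm{x-J_i(x)}^2.
\]
This implies \eqref{eq:para}, so Theorem \ref{th:one} applies with $f_i=Q_i$ and $C=Z$. \qed

\end{document}
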